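# A Nearly k log k Lower Bound for the Exact DFT with Known Support and Freely Chosen Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ active frequencies of a length-$N$ signal are known, and an algorithm may read whichever time samples suit them. How many arithmetic operations does it need to find the DFT exactly?

We prove that for every large $k$, and every $N$ large enough in terms of $k$, some supports need $\Omega(k\log k/\log\log k)$ operations. The sampling pattern, constants, depth and preprocessing are unrestricted. We give an explicit such support when $N$ is a very high power of a prime, and show that almost every support qualifies when $N\ge 2^{k^7}$ is prime. For linear algorithms of depth $O(\log k)$ the bound becomes $\Omega(k\log k)$. In view of recent exact FFTs, these supports are asymptotically harder than a full DFT of length $k$. By contrast, for prime $N$, a support of bounded doubling needs only one convolution of length $O(k)$.

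## I. Introduction

A signal whose Discrete Fourier Transform (DFT) vanishes outside a known set $J\subseteq\mathbb Z_N$ of size $k$ has $k$ degrees of freedom. Its DFT can be recovered from $k$ samples, at a cost independent of $N$. Pochimireddy, Siripuram and Osgood [1] showed that many supports admit $O(k\log k)$ algorithms once the sampling pattern is matched to $J$. They asked whether $\Omega(k\log k)$ operations are necessary, and how the complexity is tied to additive structure in $J$.

The benchmark $k\log k$ came from the FFT, and the converse in [1] covers one family of algorithms under the assumption that the FFT is optimal. In exact arithmetic this assumption has since been refuted [3]. So the question must be asked again:

> If the samples may be tailored to the support, is every support of size $k$ as easy as an ordinary DFT of length $k$?

We show that the answer is no. For very large $N$, the lower bound proposed in [1] holds up to a factor $\log\log k$.

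The difficulty is the freedom to sample. There is no single matrix to analyze, since an algorithm picks any rows of the Fourier matrix and then any left inverse of the resulting submatrix. This freedom matters: Section V gives frequencies that satisfy no algebraic relation of low degree and yet need only $2k$ operations.

Our main tool is a structure theorem for fast algorithms. For the supports we consider, one can discard samples, at the price of an error of small rank, until the remaining sample positions have few additive generators. On such a pattern the frequencies can be exchanged by field automorphisms. A single circuit must then realize $k^{\Omega(k)}$ permutations, up to small rank, merely by changing its constants. This forces it to be large.

## II. Problem setup

Write $\omega=e^{2\pi\mathrm i/N}$ and $J=\{j_1,\dots,j_k\}$. A signal with frequency support in $J$ has the form
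$$f(a)=\sum_{l=1}^k c_l\,\omega^{aj_l},\qquad c_l=\mathcal Ff(j_l)/N.$$
We take the $c_l$ as the outputs. The factor $N$ is rational and does not affect our lower bounds.

**Definition 1** *(Linear algorithms).* A linear algorithm for $J$ consists of integers $a_1,\dots,a_m$ and a straight-line program on the inputs $f(a_1),\dots,f(a_m)$. Each operation is $u\pm v$ or $\alpha u$, where $u,v$ are inputs or earlier results and $\alpha\in\mathbb C$ is arbitrary. The program must output $c_1,\dots,c_k$ exactly. Equivalently, its $k\times m$ matrix $A$ satisfies
$$A\zeta=\mathrm{Id},\qquad \zeta=(\omega^{a_ij_l})_{i\le m,\ l\le k}.\tag{1}$$
We write $L(J)$ for the least number of operations in such an algorithm.

Everything here may depend on $J$ at no cost, as for the singleton families of [1].

**Definition 2** *(Essential multiplications).* An operation $\alpha u$ is *essential* if $\alpha\notin\mathbb Q$. We write $s$ for the number of essential operations. The *essential depth* $D$ is the largest number of them on a directed path of the program.

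**Remark 1.** Linearity costs only a constant factor. Consider a finite decision tree with complex operations $+,-,\times,\div$, arbitrary tests, and data-dependent sample positions. If it is exact for $J$, it needs at least $L(J)/3$ arithmetic operations in the worst case (Appendix A).

### A. Key results

Put $r_l=3^{k^3+l}$ for $l\ge0$. Logarithms are to base $2$.

**Theorem 1.** *Let $k$ exceed an absolute constant, and let $J\subseteq\mathbb Z_N$ be of one of two kinds.*

- **(A)** *$N=p^M$ with $p$ prime and $M\ge r_k$, and $J=\{N/p^{r_l}:1\le l\le k\}$.*
- **(B)** *$N\ge2^{k^7}$ is prime, and $J$ lies outside an exceptional collection containing at most a fraction $N^{-1/2}$ of the $k$-subsets of $\mathbb Z_N$.*

*Then:*

1. *$L(J)\ge \dfrac{k\log k}{500\log\log k}$.*
2. *Every linear algorithm for $J$ with $D\le C\log k$ uses at least $c(C)\,k\log k$ operations, where $c(C)>0$ depends only on $C$.*
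3. *For algorithms with at most $k^{1.01}$ samples, both bounds hold for the number of essential multiplications alone.*

*Moreover, there is $N_0(k)$ such that every $N\ge N_0(k)$ has a support of size $k$ with properties 1–3.*

We complement this as follows.

(i) For essential multiplications, the first bound is tight up to $\log\log k$, and the second is tight up to a constant once $C$ is large enough (Proposition 2).

(ii) The supports of Theorem 1 cannot be handled by $O(1)$ DFTs of length $O(k)$ and $O(k)$ further operations (Corollary 1).

(iii) Supports of bounded doubling can be handled in this way when $N$ is prime. So can the set $J^\star$ of all powers of two in $\mathbb Z_{2^M}$, whose Fourier computability was left open in [1] (Proposition 1).

### B. An example result

For $N=2^M$, the length used in [1], Theorem 1 reads as follows.

> Let $M\ge r_k$. Every exact algorithm for the support $\{2^{M-r_1},\dots,2^{M-r_k}\}$ takes $\Omega(k\log k/\log\log k)$ operations, whatever samples it reads.

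This support is a sparse subset of $J^\star$. Note that $N$ is doubly exponential in a power of $k$ here. In case (B), indices with polynomially many bits suffice.

## III. Related work

The known-support problem was developed in [1], and its numerical stability in [2]. Consecutive samples give a transposed Vandermonde system, so $L(J)=O(k\log^2k)$ for every $J$ [9]. The sparse-FFT lower bound of [8] concerns noisy samples and an unknown support, and does not apply here.

The ordinary DFT of length $n$ can be computed exactly in $O(n(\log n)^{1-10^{-13}})$ operations [3]. Later OpenAI preprints, whose results are stated in [4, Section 1], give an upper bound $n(\log n)^{1/2+o(1)}$ and a lower bound $\Omega(n\sqrt{\log n})$. Taking $J$ to be a subgroup, the latter yields $\Omega(k\sqrt{\log k})$. This is the strongest earlier bound we know for our problem. Theorem 1 is larger by a factor $\sqrt{\log k}/\log\log k$, but needs far larger $N$. Its proof uses none of these preprints.

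The classical $n\log n$ bounds require bounded constants [6], or treat the interpolation nodes as inputs [7]. The closest earlier work is that of Shoup and Smolensky [5]. They exhibit fixed nodes at which evaluation and interpolation in depth $d$ require size $\Omega(n\log n/\log(2+d/\log n))$. In our terms, their samples are consecutive. Our final count follows their method of counting linearly independent products, with minors in place of entries. That minors are multilinear in the weights of a network is classical [10].

Several other ideas are borrowed. Using algebraic numbers of high degree in place of transcendentals goes back at least to [11], and splitting vanishing sums of roots of unity to [12]. Lemma 2 is a standard valuation argument in the spirit of [13]. Treating rational multiplications as free follows Winograd [14]. Proposition 1 uses Bluestein's chirp [15], Rader's reindexing [16], and the rounding map from Ruzsa's modelling lemma [17]. The main contribution of this paper is the treatment of arbitrary samples and arbitrary left inverses in Theorems 2 and 3.

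## IV. Notation and review of useful results

All estimates assume that $k$ exceeds an absolute constant.

1. The standard bases of $\mathbb Z^m$ and $\mathbb C^k$ are $\varepsilon_i$ and $\delta_l$. For $S\subseteq[m]$, the vector $v|_S$ agrees with $v$ on $S$ and is zero elsewhere.

2. For a matrix $x$ with nonzero entries and an integer matrix $u$ of the same shape, $x^u=\prod x_{il}^{u_{il}}$. The *height* of an integer vector or matrix is its largest entry in absolute value. A *relation* is an integer matrix $u$ with $\zeta^u=1$.

3. $\mathsf F(n)$ is $n$ plus the largest linear complexity of a DFT of length at most $n$. A circulant of order $n$ costs $O(\mathsf F(n))$.

4. *(Variable constants)* Replace the essential constants of a program by variables $w=(w_1,\dots,w_s)$. Its matrix becomes $A(w)$, with entries in $\mathbb Q[w]$ of total degree at most $D\le s$. Since the program is acyclic, for each $e$ we have $A(w)=A_0+w_euv^T$ with $A_0,u,v$ free of $w_e$. Hence, **for any constant matrix $Y$, every minor of $A(w)Y$ has degree at most one in each variable.**

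5. *(Effective Nullstellensatz [18])* Suppose complex polynomials $f_i$ of degree at most $d$ in $n$ variables have no common zero, where $d\ge3$ and $n\ge2$. Then $\sum g_if_i=1$ for some $g_i$ of degree at most $d^n$.

6. *(Chebotarëv's theorem; see [19])* For prime $N$, every square submatrix of the DFT matrix is invertible.

7. *(Plünnecke–Ruzsa [17])* If $|J+J|\le K|J|$, then $|3J-3J|\le K^6|J|$, where $3J=J+J+J$.

## V. Preliminary observations

### A. The choice of samples matters

Let $N=p_1\cdots p_k$ be a product of distinct large primes, and let $j_l=N/p_l$. The nodes $z_l=\omega^{j_l}$ satisfy no nonzero rational polynomial of degree below $\min_l p_l-1$. This is the kind of independence used in [5] to make a Vandermonde system hard.

Now choose $a_l$ congruent to $1$ modulo $p_l$ and to $0$ modulo the other primes. Then
$$c_l=\frac{f(a_l)-f(0)}{z_l-1},$$
so $L(J)\le2k$. A lower bound for consecutive samples therefore says nothing about $L(J)$.

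### B. Supports that cost one convolution

Both additive and multiplicative structure can be exploited by a suitable pattern.

**Proposition 1.**

1. *If $N$ is an odd prime and $|J+J|\le Kk$, then $L(J)=O(\mathsf F(7K^6k))$.*
2. *If $N=2^k$ and $J^\star=\{1,2,4,\dots,2^{k-1}\}$, then $L(J^\star)=O(\mathsf F(2k))$.*

*In each case the algorithm is one cyclic convolution, together with a number of operations linear in its length.*

Since $|J^\star+J^\star|\ge k^2/2$, small doubling is not necessary for a fast algorithm.

### C. Essential multiplications for an arbitrary support

**Proposition 2.** *Every support of size $k$ has a linear algorithm with $k$ samples, $s=O(k\log k)$ and $D=O(\log k)$. An ordinary DFT of length $n$ needs only $O(n)$ essential multiplications.*

## VI. Generic sample matrices

In this section and the next two, we fix a support from case (A) or (B), and an algorithm for it with
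$$m\le k^{1.01},\qquad s\le k\log k.\tag{2}$$

We first replace the roots of unity in (1) by transcendental numbers. A small circuit can only use relations of bounded height, so we keep those and forget the rest. Put $\Delta=2^{k^3}$.

**Lemma 1** *(Transfer).* *Let $H\ge p\Delta$ in case (A), and $H=\Delta$ in case (B). Let $\mathcal R\subseteq\mathbb Q^{m\times k}$ be a subspace containing all relations of height at most $H$. There are $x\in(\mathbb C^*)^{m\times k}$ and $w^*\in\mathbb C^s$ such that:*

1. *$A(w^*)x=\mathrm{Id}$;*
2. *$x^u=\zeta^u$ for every integer $u\in\mathcal R$;*
3. *for every subspace $\mathcal L\subseteq\mathbb Q^{m\times k}$, the numbers $x^u$ with integer $u\in\mathcal L$ have transcendence degree $\dim\mathcal L-\dim(\mathcal L\cap\mathcal R)$.*

The algorithm may choose its samples to create relations between different columns. We therefore cannot ask that the columns $x_l$ of $x$ be independent. The next definition records what remains true.

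Write $\chi_l(n)=\prod_i x_{il}^{n_i}$ for $n\in\mathbb Z^m$. For a subspace $\Lambda\subseteq\mathbb Q^m$, let $\chi_l(\Lambda)$ be the set of values of $\chi_l$ on $\Lambda\cap\mathbb Z^m$.

**Definition 3** *(Generic matrices).* The matrix $x$ is *generic* if there are subspaces $U_1\supseteq\dots\supseteq U_k$ of $\mathbb Q^m$ with the following properties.

- **(G1)** $\chi_l(U_l)=\{1\}$ for every $l$.
- **(G2)** For every subspace $\Lambda$ there is a set $X(\Lambda)$ of at most $\dim\Lambda$ indices such that the sets $\chi_l(\Lambda)$, $l\notin X(\Lambda)$, together have transcendence degree
$$\sum_{l\notin X(\Lambda)}\dim\big(\Lambda/(\Lambda\cap U_l)\big).$$
- **(G3)** For every field $K\subseteq\mathbb C$ of transcendence degree at most $k\log k$, at least $k/2$ indices $l$ have *defect* at most $k^{2/3}$. The defect of $l$ is
$$m-\dim U_l-\operatorname{trdeg}_KK(x_l).$$

By (G1), defects are nonnegative.

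**Remark 2.** We use (G2) in the following form. Let $\Lambda'\supseteq\Lambda$, and consider the indices $l\notin X(\Lambda)$ with $\Lambda'\subseteq\Lambda+U_l$. For each of them, $\chi_l$ is defined on the free abelian group
$$(\Lambda'\cap\mathbb Z^m)/(\Lambda'\cap U_l\cap\mathbb Z^m),$$
whose rank is $\dim(\Lambda/(\Lambda\cap U_l))$. Choose a basis of each group. The values of the $\chi_l$ on these bases are jointly algebraically independent, since (G2) says that the transcendence degree is as large as it can be.

**Theorem 2.** *In cases (A) and (B), for every algorithm satisfying (2), there are a generic $x$ and a point $w^*$ with $A(w^*)x=\mathrm{Id}$.*

This is the only step that uses the particular supports.

## VII. Discarding samples

Property (G2) is useful when $\dim\Lambda$ is much smaller than $k$, but the samples may span up to $m\ge k$ dimensions. We show that a fast algorithm makes substantial use of only a few of them.

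**Theorem 3** *(Structure of fast algorithms).* *Let $x$ be generic, with $m\le k^{1.01}$. Suppose $Ax=\mathrm{Id}$, where the entries of $A$ have transcendence degree at most $k\log k$. Then there are sets $S\subseteq[m]$ and $G\subseteq[k]$, and subspaces $\Lambda\subseteq\mathbb Q^m$ and $E\subseteq\mathbb C^k$, with*
$$|G|\ge k/3,\qquad \dim\Lambda\le k^{0.8},\qquad \dim E\le k^{0.92},$$
*such that $\varepsilon_i\in\Lambda+U_{\max G}$ for all $i\in S$, and*
$$A(x_l|_S)-\delta_l\in E\qquad\text{for all }l\in G.\tag{3}$$

The proof sorts the samples into cosets and reduces the number of cosets step by step. At each step, either a slightly larger subspace merges many cosets, or the algorithm has small rank on all the small cosets together. In the second case we discard those cosets. Two lemmas drive this alternative.

**Lemma 2.** *Let $K\subseteq\mathbb C$ be a field, and let $\chi:\mathbb Z^m\to\mathbb C^*$ be a homomorphism whose values have transcendence degree $\tau$ over $K$. There is a subspace of $\mathbb Q^m$ of dimension $m-\tau$ such that:*

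1. *it contains every $n$ for which $\chi(n)$ is algebraic over $K$;*
2. *values of $\chi$ at vectors in distinct cosets of it are linearly independent over $K$.*

**Lemma 3.** *Let $x$ be generic, let $C\subseteq[m]$ have at most $q$ elements, and let $T$ be a set of $2q$ column indices. Let $U'$ be a subspace containing $U_l$ for all $l\in T$. Let $W_C$ be the space of vectors supported on $C$ whose entries at $i,i'\in C$ agree whenever $\varepsilon_i-\varepsilon_{i'}\in U'$. Then*
$$W_C\subseteq\operatorname{span}\{x_l|_C:l\in T\}.$$

## VIII. From sampling to permutations

On the surviving samples, the columns fall into large groups whose members are interchangeable. Let $g$ be the power of two with $k^{0.01}/2<g\le k^{0.01}$, and let $\rho=\lfloor k^{0.92}\rfloor$.

**Lemma 4.** *Suppose (2) holds and $A(w^*)x=\mathrm{Id}$ with $x$ generic. There are a set of $n\ge k/4$ row indices, partitioned into groups of size $g$, and a constant $m\times n$ matrix $Y$, with the following property. Let $Z(w)$ consist of these rows of $A(w)Y$. For every permutation $\pi$ that preserves each group, some $w_\pi\in\mathbb C^s$ satisfies*
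$$\operatorname{rank}\big(Z(w_\pi)-P_\pi\big)\le\rho,\tag{4}$$
*where $P_\pi$ is the permutation matrix with ones at the positions $(i,\pi(i))$.*

**Lemma 5.** *Under the conclusion of Lemma 4,*
$$(\log k)^s\ge2^{k\log k/500}\qquad\text{and}\qquad\binom{kD+s}{s}\ge2^{k\log k/500}.\tag{5}$$

*Proof of Theorem 1.* Consider an algorithm with $m\le k^{1.01}$. If $s>k\log k$, part 3 is immediate. Otherwise Theorem 2 and Lemmas 4 and 5 give (5).

The first inequality says that $s\ge k\log k/(500\log\log k)$. If $D\le C\log k$ and $s=\theta k\log k$, the second gives
$$\theta\log\big(e(1+C/\theta)\big)\ge 1/500.$$
The left side tends to zero with $\theta$, so $\theta\ge c(C)$ for some $c(C)\in(0,1]$. This proves part 3.

An algorithm with at most $k\log k$ operations uses at most $2k\log k+k\le k^{1.01}$ samples. Parts 1 and 2 follow.

Finally, every sufficiently large $N$ has a divisor $N'$ that is either a prime at least $2^{k^7}$ or of the form $p^{r_k}$. A support $J'\subseteq\mathbb Z_{N'}$ and the support $(N/N')J'\subseteq\mathbb Z_N$ give the same matrices $\zeta$, and so have the same algorithms. ∎

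**Corollary 1.** *Let $J$ be as in Theorem 1. In any linear algorithm for $J$ built from ordinary DFT blocks and scalar operations, the total length of the blocks plus the number of other operations is $\Omega(k\log k/\log\log k)$.*

*Proof.* Call this total $t$. The algorithm uses at most $2t+k$ samples, and by Proposition 2 it can be rewritten with $O(t)$ essential multiplications. Either $t>k\log k$ or part 3 of Theorem 1 applies. ∎

With the algorithm of [3], we also get $L(J)/\mathsf F(k)\to\infty$ for these supports. By Proposition 1, for prime $N\ge2^{k^7}$, supports of bounded doubling are then asymptotically cheaper than typical supports of the same size.

## IX. Conclusion and future work

For $N$ large in terms of $k$, knowing the support and choosing the samples does not reduce the exact DFT to an ordinary transform of length $k$. The bound $\Omega(k\log k)$ suggested in [1] holds for linear algorithms of logarithmic essential depth, and holds up to $\log\log k$ in general.

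We have not removed that factor, and we have not found a support requiring $\omega(k\log k)$ operations. So the second converse question of [1], whether some family fails to be Fourier computable, is not settled here. Our method also gives nothing for approximate recovery, or for $N$ polynomial in $k$.

## Appendix

### A. Proof of Remark 1

Some path of the tree is followed for a Zariski-dense set of vectors $c$. Along it, the tree computes a rational map $\Phi$ of a fixed list of samples, and $\Phi(\zeta c)=c$ identically.

Differentiate the computation at one input that follows this path. Each arithmetic operation becomes at most three linear operations. The Jacobian $A$ satisfies $A\zeta=\mathrm{Id}$. ∎

### B. Proof of Proposition 1

*Part 1.* Sample on $I=J-J$. By Chebotarëv's theorem there are weights $g_a$ such that $\sum_{a\in I}g_a\omega^{ad}$ equals $1$ for $d=0$ and vanishes for all other $d\in I$. Put $\gamma(u)=\omega^{u^2/2}$, with division taken in $\mathbb Z_N$. The coefficient at frequency $j\in J$ is
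$$\sum_{a\in I}g_af(a)\omega^{-aj}=\frac1{\gamma(j)}\sum_{a\in I}\gamma(a-j)\,\frac{g_af(a)}{\gamma(a)}.$$

It remains to embed the matrix $(\gamma(a-j))$ in a circulant of order at most $n=7|3J-3J|\le7K^6k$. This is immediate if $N\le n$.

Otherwise choose $\lambda\ne0$ in $\mathbb Z_N$ so that $\lambda d/N$ is at distance at least $2/n$ from $\mathbb Z$ for every nonzero $d\in3J-3J$. Each $d$ excludes at most $4N/n$ values, so such a $\lambda$ exists. Let $h(u)=\lfloor n\{\lambda u/N\}\rfloor$, where braces denote the fractional part.

Suppose $h(a)-h(j)\equiv h(a')-h(j')\pmod n$. For $d=(a-j)-(a'-j')$, the number $\lambda d/N$ is then at distance less than $2/n$ from $\mathbb Z$, so $d=0$. Hence $h$ is injective on $I$ and on $J$, and $\gamma(a-j)$ depends only on $h(a)-h(j)$ modulo $n$.

*Part 2.* Index the frequencies by $0\le l<k$. For $0\le i<k$,
$$f(2^i)-f(0)=\sum_l c_l\big(\omega^{2^{i+l}}-1\big).$$
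The bracket is $0$ for $i+l\ge k$ and $-2$ for $i+l=k-1$. With the rows reversed, this is an invertible triangular Toeplitz system. Its inverse is again triangular Toeplitz, and so embeds in a circulant of order $2k$. ∎

### C. Proof of Proposition 2

Multiplying a polynomial by a fixed polynomial, both of degree $O(n)$, takes one layer of $O(n)$ essential multiplications: evaluate at rational points, multiply, and interpolate. Bluestein's identity then gives the claim for the DFT.

Let $Q(z)=\prod_l(z-\omega^{j_l})$. To interpolate at the roots of $Q$, divide each value by $Q'(\omega^{j_l})$ and combine along a balanced binary tree. A node forms $P_0Q_1+P_1Q_0$, where $P_0,P_1$ are its children's results and $Q_0,Q_1$ are their fixed factors of $Q$. This has $s=O(k\log k)$ and $D=O(\log k)$.

Reversing all edges transposes the matrix and preserves $s$ and $D$. The transposed program solves (1) for the samples $0,\dots,k-1$. ∎

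### D. Proof of Lemma 1

Choose a surjection $\phi:\mathbb Z^{m\times k}\to\mathbb Z^r$ with kernel $\mathcal R\cap\mathbb Z^{m\times k}$, and algebraically independent $t_1,\dots,t_r\in\mathbb C$. Define $x$ by
$$x^u=\zeta^u\,t^{\phi(u)}.$$
Parts 2 and 3 are immediate.

We claim that a rational polynomial $P(X)=\sum_u\gamma_uX^u$ of degree at most $\Delta$ vanishes at $x$ if and only if it vanishes at $\zeta$. If $P(x)=0$, this is an identity in $t$, and we may set $t=1$. Conversely, suppose $P(\zeta)=0$.

- In case (A), group the terms by the value of $\zeta^{pu}$. The numbers $1,\omega,\dots,\omega^{N/p-1}$ are linearly independent over $\mathbb Q(e^{2\pi\mathrm i/p})$, so each group sums to zero. Within a group, $p(u-u')$ is a relation of height at most $H$.
- In case (B), group the terms by the value of $\zeta^u$. There are at most $(\Delta+1)^{mk}<N$ terms, and any $N-1$ of the $N$th roots of unity are linearly independent over $\mathbb Q$. So each group sums to zero. Within a group, $u-u'$ is a relation of height at most $H$.

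In both cases $\phi$ is constant on each group. Thus $P(x)=0$, proving the claim.

Pad $w$ with unused variables so that it has $s'=\lfloor k\log k\rfloor$ entries. By the effective Nullstellensatz, the system $A(w)X=\mathrm{Id}$ has no solution $w$ exactly when it has a certificate with multipliers of degree at most $(s')^{s'}$.

Finding such a certificate is a linear system with at most $((s')^{s'}+s'+1)^{s'}\le\Delta$ equations. Its coefficients are affine functions of $X$ over $\mathbb Q$. Its solvability is decided by which minors of the augmented matrix vanish, and these minors have degree at most $\Delta$ in $X$. By the claim, the outcome is the same at $x$ and at $\zeta$. Now (1) gives part 1. ∎

### E. Proof of Theorem 2 in case (A)

*Choice of height.* Put $\psi(n)=\sum_in_ia_i$. For $1\le l\le k+1$, let $V_l(H)$ be the rational span of the integer vectors $n$ of height at most $H$ with
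$$p^{\,r_l-r_{l-1}}\mid\psi(n).$$
These spaces decrease with $l$ and increase with $H$.

Let $B=2mk+2$ and $H_i=(p\Delta)^{B^i}$. Since $\sum_l\dim V_l(H)\le(k+1)m$, some $H=H_i$ with $i\le(k+1)m$ satisfies
$$V_l(H)=V_l(H^B)\quad\text{for all }l.$$
Call this space $V_l$. We have $\log_p\big((mH)^m\big)\le2^{O(k^{2.01}\log k)}<r_0$, uniformly in $p$.

Let $\mathcal R$ be the span of the relations of height at most $H$. Take $x,w^*$ from Lemma 1, and set $U_l=V_{l+1}$.

*(G1).* Since $r_{l+1}-r_l=2r_l$, each generator of $U_l$ is a relation when placed in column $l$. So $\mathcal R$ contains a copy of $U_l$ in that column.

Let $n\in U_l\cap\mathbb Z^m$. By Cramer's rule, $\gamma n$ is an integer combination of generators for some integer $1\le\gamma\le(mH)^m<p^{r_0}$. Hence $p^{2r_l-r_0}$, and in particular $p^{r_l}$, divides $\psi(n)$. Part 2 of Lemma 1 gives $\chi_l(n)=1$.

*The last column of a relation.* We show that
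$$u\in\mathcal R\text{ and }u_{l+1}=\dots=u_k=0\quad\Longrightarrow\quad u_l\in V_l,\tag{6}$$
where $u_l$ is column $l$ of $u$.

Choose a basis of $\mathcal R$ consisting of relations of height at most $H$. By Cramer's rule, the subspace in (6) is spanned by integer combinations of this basis with coefficients at most $(mkH)^{mk}$ in absolute value. Each such combination is a relation of height at most $(mkH)^{mk+1}\le H^B$. It satisfies
$$\sum_{h\le l}\psi(u_h)/p^{r_h}\in\mathbb Z.$$
Multiplying by $p^{r_{l-1}}$ shows that $p^{r_l-r_{l-1}}$ divides $\psi(u_l)$. So $u_l\in V_l(H^B)=V_l$, proving (6).

*(G2).* Let $X(\Lambda)=\{l\le k:\Lambda\cap V_l\ne\Lambda\cap V_{l+1}\}$, which has at most $\dim\Lambda$ elements. Suppose $u\in\mathcal R$ has all its columns in $\Lambda$ and vanishes on the columns $X(\Lambda)$.

By (6), its last nonzero column $u_l$ lies in $\Lambda\cap V_l=\Lambda\cap U_l$. We may subtract that column and remain in $\mathcal R$. Repeating, we find that every $u_l$ lies in $\Lambda\cap U_l$. Part 3 of Lemma 1 now gives (G2).

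*(G3).* By (6),
$$\dim\mathcal R\le\sum_{l\le k}\dim V_l\le m+\sum_{l\le k}\dim U_l.$$
So $x$ has transcendence degree at least $\sum_l(m-\dim U_l)-m$. On the other hand, that degree is at most $k\log k+\sum_l\operatorname{trdeg}_KK(x_l)$. The defects therefore sum to at most $m+k\log k$, and fewer than $k/2$ of them exceed $k^{2/3}$. ∎

### F. Proof of Theorem 2 in case (B)

*The exceptional supports.* Consider square matrices of order at most $k^{1.01}$ whose entries are linear forms in $y_1,\dots,y_k$, with integer coefficients of absolute value at most $\Delta$. Call $J$ *exceptional* if some such determinant is a nonzero polynomial but vanishes modulo $N$ at $y=(j_1,\dots,j_k)$.

There are at most $2^{k^{6.1}}$ such matrices. The coefficients of their determinants are smaller than $N$ in absolute value, so nonzero determinants remain nonzero modulo $N$. By the Schwartz–Zippel lemma, each vanishes at a uniform point of $\mathbb Z_N^k$ with probability at most $k^{1.01}/N$. Requiring distinct coordinates at most doubles this. The exceptional fraction is thus at most $N^{-1/2}$. Let $J$ be nonexceptional.

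*Lifting the samples.* For each relation $u$ of height at most $\Delta$, form the equation
$$\sum_{i,l}u_{il}\,\alpha_i\,y_l=0\tag{7}$$
in unknowns $\alpha_i$ over $\mathbb Q(y)$. Choose a largest nonsingular square submatrix of this system, with determinant $d(y)$. Take $d=1$ if the rank is zero.

Cramer's rule gives a general solution $\alpha_i\in\mathbb Z[y,\xi]$ whose free coordinates are $d(y)\xi_i$, for new variables $\xi_i$. The actual samples solve the system modulo $N$ at $y=j$, and $d(j)\not\equiv0$. They are therefore determined by their free coordinates. Hence $a_i\equiv\alpha_i(j,\xi^0)\pmod N$ for some $\xi^0$.

Let $\mathcal R$ be the space of all rational $u$ for which (7) is a polynomial identity. It contains every relation of height at most $\Delta$. Specializing to $(j,\xi^0)$ shows that all its integer points are relations.

Take $x,w^*$ from Lemma 1, and let every $U_l$ be
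$$U=\Big\{n\in\mathbb Q^m:\sum_in_i\alpha_i=0\Big\}.$$
Then (G1) holds.

Write $\mathcal V_\Lambda=\{\sum_in_i\alpha_i:n\in\Lambda\}$, a rational space of dimension $\dim(\Lambda/(\Lambda\cap U))$. By part 3 of Lemma 1, for every $T\subseteq[k]$,
$$\operatorname{trdeg}\bigcup_{l\in T}\chi_l(\Lambda)=\dim_{\mathbb Q}\sum_{l\in T}y_l\mathcal V_\Lambda.\tag{8}$$

*(G2).* The field generated by $\mathcal V_\Lambda$ has transcendence degree at most $\dim\Lambda$. So after at most $\dim\Lambda$ of the $y_l$ are removed, the rest are algebraically independent over it. For these indices the sum in (8) is direct.

*(G3).* Take $\Lambda=\mathbb Q^m$ and fix a monomial order. The leading monomials of $\mathcal V_\Lambda$ form a set $\mathcal M$ of size $m-\dim U$. Put
$$\kappa(T)=\sum_{l<l'\text{ in }T}|y_l\mathcal M\cap y_{l'}\mathcal M|.$$
Counting leading monomials shows that (8) is at least $|T||\mathcal M|-\kappa(T)$. As in case (A), the defects of the indices in $T$ therefore sum to at most $k\log k+\kappa(T)$.

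A pair of monomials with $y_l\mu=y_{l'}\mu'$ and $l\ne l'$ determines $l$ and $l'$. Hence $\kappa([k])\le m^2$.

Suppose more than $k/2$ indices have defect above $k^{2/3}$. A random set $T$ of $\lfloor\sqrt k\rfloor$ of them contains a given pair with probability at most $4/k$. Some such $T$ then has $\kappa(T)\le4m^2/k$, so that
$$\lfloor\sqrt k\rfloor\,k^{2/3}\le k\log k+4k^{1.02}.$$
This is false for large $k$. ∎

### G. Proof of Lemma 2

Choose a transcendence basis $t_1,\dots,t_\tau$ over $K$ from among the $\chi(\varepsilon_i)$. Give $K(t)$ the valuation that assigns to a polynomial its lexicographically least exponent.

Extend it to a valuation $v$ of the finite extension generated by the values of $\chi$. The value group lies in $\mathbb Q^\tau$. So $n\mapsto v(\chi(n))$ extends to a surjective linear map $\mathbb Q^m\to\mathbb Q^\tau$.

Its kernel is the required subspace. Indeed, nonzero elements algebraic over $K$ have valuation zero, and elements with distinct valuations are linearly independent over $K$. ∎

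### H. Proof of Lemma 3

Apply (G2) to $\Lambda=\operatorname{span}\{\varepsilon_i:i\in C\}$. Choose distinct $l_1,\dots,l_q\in T\setminus X(\Lambda)$, and put $v_h=x_{l_h}|_C$. Suppose these vectors do not span a space containing $W_C$.

Fix $h$, and let $K'$ be the field generated by the entries of $v_1,\dots,v_{h-1}$. Since $W_C$ has a rational basis, some linear functional $\varphi$ with coefficients in $K'$ vanishes on $v_1,\dots,v_{h-1}$ but not on $W_C$.

By Remark 2, the entries of $v_h$ on $C$ are Laurent monomials in numbers algebraically independent over $K'$. Entries $i,i'$ are the same monomial exactly when $\varepsilon_i-\varepsilon_{i'}\in U_{l_h}$. If $\varphi(v_h)=0$, the coefficients of $\varphi$ would sum to zero over each such class of entries. Since $U_{l_h}\subseteq U'$, the functional would then vanish on $W_C$. Hence $\varphi(v_h)\ne0$.

So $v_1,\dots,v_q$ are linearly independent. As $|C|\le q$, they span all vectors supported on $C$, a contradiction. ∎

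### I. Proof of Theorem 3

Let $K$ be the field generated by the entries of $A$, and put $\eta=k^{-0.1}$. Start with $S=[m]$, $\Lambda=0$ and $E=0$. Let $G$ be the set of indices of defect at most $k^{2/3}$, so that $|G|\ge k/2$. Throughout, (3) will hold and $E$ will be spanned by vectors in $K^k$.

At any stage put $U=U_{\max G}$, so that $U\subseteq U_l$ for all $l\in G$. Say that $i,i'\in S$ are in the same *class* if $\varepsilon_i-\varepsilon_{i'}\in\Lambda+U$. Let $b$ be the number of classes. While $b>k^{0.2}$, perform the following step.

*The step.* Let $q=\lceil2m/b\rceil\le3m/b$, and let $T$ consist of the $2q$ largest elements of $G$. The count at the end shows that $G$ always has more than $2q$ elements. Put $U'=U_{\max(G\setminus T)}$, which contains $U_l$ for every $l\in T$.

For $l\in T$, let $K_l$ be the algebraic closure of $K(\chi_l(\Lambda))$ in $\mathbb C$. By (G1), it contains $\chi_l(\Lambda+U_l)$, and its transcendence degree over $K$ is at most $\dim(\Lambda+U_l)-\dim U_l$. The defect bound gives
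$$\operatorname{trdeg}_{K_l}K_l(x_l)\ge m-\dim(\Lambda+U_l)-k^{2/3}.$$
Apply Lemma 2 to $\chi_l$ and $K_l$. It yields a subspace $\Lambda_l\supseteq\Lambda+U_l$ whose dimension exceeds that of $\Lambda+U_l$ by at most $k^{2/3}$.

*Case 1: for some $l\in T$, the vectors $\varepsilon_i$ with $i\in S$ meet at most $(1-\eta)b$ cosets of $\Lambda_l$.*

Enlarge $\Lambda$ by at most $k^{2/3}$ dimensions so that $\Lambda+U_l=\Lambda_l$, and remove $T$ from $G$. The number of classes is now at most $(1-\eta)b$.

*Case 2: there is no such $l$.*

Fix $l\in T$ and choose a representative $i_C$ of each class $C$. Ratios of entries of $x_l$ within a class lie in $K_l$. Therefore
$$A(x_l|_C)=x_{i_C,l}\,\beta_C\qquad\text{with }\beta_C\in K_l^k.$$
By (3), $\sum_Cx_{i_C,l}\beta_C\in E+\mathbb C\delta_l$.

Let $\varphi$ be any functional with coefficients in $K_l$ that vanishes on $E+\mathbb C\delta_l$. Then $(\varphi(\beta_C))_C$ is a linear dependence over $K_l$ among the $b$ numbers $x_{i_C,l}$. By Lemma 2, more than $(1-\eta)b$ of these numbers are linearly independent. The space of dependences thus has dimension less than $\eta b$.

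Since $E+\mathbb C\delta_l$ is defined over $K_l$, it follows that the $\beta_C$ span fewer than $\eta b$ dimensions modulo this subspace. Letting $l$ range over $T$, the vectors $A(x_l|_C)$ together span at most
$$2q(\eta b+1)\le12\eta m\tag{9}$$
dimensions modulo $E$. Here we used $\eta b\ge1$.

Call a class *small* if it has at most $q$ elements. For each small $C$, take $W_C$ from Lemma 3 and add $A(W_C)$ to $E$. By that lemma and (9), $\dim E$ grows by at most $12\eta m$ in total. Each $W_C$ has a rational basis, so $E$ is still defined over $K$.

Remove the small classes from $S$, and remove $T$ from $G$. Every remaining $l$ has $U'\subseteq U_l$, so $x_l|_C\in W_C$ by (G1). Thus (3) still holds. At most $m/q\le b/2$ classes remain.

*The count.* There are $O(k^{0.1}\log k)$ steps, of which $O(\log k)$ fall under Case 2.

- Each step removes at most $6m/k^{0.2}\le6k^{0.81}$ indices from $G$. The total is $o(k)$, so $|G|\ge k/3$ throughout.
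- At the end, $\dim E=O(k^{0.91}\log k)\le k^{0.92}$.
- At the end, $\dim\Lambda=O(k^{2/3+0.1}\log k)$.

Finally, add to $\Lambda$ one vector $\varepsilon_i$ from each of the at most $k^{0.2}$ remaining classes. Then $\dim\Lambda\le k^{0.8}$, and $\varepsilon_i\in\Lambda+U$ for every $i\in S$. ∎

### J. Proof of Lemma 4

The entries of $A(w^*)$ have transcendence degree at most $s$, so Theorem 3 applies. Put $U=U_{\max G}$ and $\Lambda'=\Lambda+U$.

The spaces $\Lambda\cap U_l$ form a chain, and so take at most $k^{0.8}+1$ values. Divide $G\setminus X(\Lambda)$ into groups of size $g$ on each of which $\Lambda\cap U_l$ is constant, discarding the leftovers. This loses $O(k^{0.81})$ indices and leaves $n\ge k/4$. Let $Y$ have the columns $x_l|_S$ for these indices. By (3),
$$\operatorname{rank}\big(Z(w^*)-\mathrm{Id}\big)\le\rho.\tag{10}$$

Since $U\subseteq U_l$, we have $\Lambda'\cap U_l=(\Lambda\cap U_l)+U$. The free abelian group of Remark 2 is therefore the same for all indices in one group. Use the same basis for all of them.

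Every $\varepsilon_i$ with $i\in S$ lies in $\Lambda'$. So the columns of $Y$ in one group are given by the same Laurent monomials, evaluated at different tuples. By Remark 2, the coordinates of all the tuples are jointly algebraically independent.

Any permutation of these tuples within groups extends to a field automorphism of $\mathbb C$. For each $\pi$ we thus obtain an automorphism $\sigma$ with $\sigma(Y)=YP_\pi^{-1}$. As $A(w)$ has rational coefficients, applying $\sigma$ to (10) gives
$$\operatorname{rank}\big(Z(\sigma w^*)P_\pi^{-1}-\mathrm{Id}\big)\le\rho.$$
Take $w_\pi=\sigma w^*$. ∎

### K. Proof of Lemma 5

Label the positions in each group by $0,\dots,g-1$. We use two families $\mathcal B$ of sets of rows.

- In the first, each of the $\log g$ binary digits gives the set of rows whose label has that digit equal to $1$.
- In the second, each of the $g$ labels gives the set of rows with that label.

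In either family, every set has more than $\rho$ elements, and a group-preserving permutation $\pi$ is determined by the sets $\pi(B)$, $B\in\mathcal B$.

Fix $\pi$. By (4), the submatrix of $Z(w_\pi)$ with rows $B$ and columns $\pi(B)$ has a nonzero minor of order $|B|-\rho$. Choose one for each $B\in\mathcal B$. Let $Q_\pi(w)$ be the product of the corresponding minors of $Z(w)$, so that $Q_\pi(w_\pi)\ne0$.

Suppose $Q_\pi(w_{\pi'})\ne0$. By (4), the submatrix of $P_{\pi'}$ with rows $B$ and columns $\pi(B)$ has rank at least $|B|-2\rho$. That rank equals $|\pi'(B)\cap\pi(B)|$. So the symmetric difference of $\pi'(B)$ and $\pi(B)$ has at most $4\rho$ elements, for every $B$. The number of such $\pi'$ is at most
$$\nu=(n+1)^{4\rho g}=2^{o(k)}.$$

The square matrix $(Q_\pi(w_{\pi'}))_{\pi,\pi'}$ has no zero column, and has at most $\nu$ nonzero entries in each row. The supports of a maximal independent set of rows must cover all the columns. Its rank is therefore at least
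$$\frac{(g!)^{n/g}}{\nu}\ge\frac{(g/e)^{k/4}}{\nu}\ge2^{k\log k/500}.$$
The polynomials $Q_\pi$ span a space of at least this dimension.

For the first family, each $Q_\pi$ has degree at most $\log g$ in each variable, by item 4 of Section IV. The dimension is then at most $(1+\log g)^s\le(\log k)^s$.

For the second family, the orders of the minors sum to at most $k$. Each $Q_\pi$ has total degree at most $kD$, and the dimension is at most $\binom{kD+s}{s}$. ∎
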